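# The Cost of Skipping Satisfied Constraints: ART3+, Reflection Groups and Stack Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

ART3 solves a system of linear interval inequalities by checking them cyclically. Its variant ART3+ temporarily sets satisfied constraints aside in order to save checks. We ask whether checks are really saved when the two algorithms need the same number of corrections. We study systems that bound a chamber of a reflection group, with intervals so wide that every correction is a reflection in a wall. For these, a round of ART3+ computes a Cambrian projection, and ART3+ makes fewer than twice as many checks as ART3. The constant two is sharp. For the constraints $x_1\le\dots\le x_n$ in their natural order, ART3 is bubble sort and a round of ART3+ is West's stack-sorting map. If the starting components are independent with a common continuous distribution on $[0,1]$ and $n$ is large, then the *average* cost of ART3+ on this problem exceeds the *worst-case* cost of ART3. To prove this, we raise the lower bound on the asymptotic average number of stack-sorting passes from $0.7241n$ to $0.7504n$.

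**Categories and Subject Descriptors:** G.1.3 [Numerical Analysis]: Numerical Linear Algebra; G.2.1 [Discrete Mathematics]: Combinatorics

**General Terms:** Algorithms; Performance; Theory

**Additional Key Words and Phrases:** Algebraic reconstruction technique; control sequence; Coxeter group; stack sorting

## 1. INTRODUCTION

Throughout, a *problem* consists of a starting point $x^0\in\mathbb R^n$ and an ordered list of $M$ constraints

$$l_i\le\langle a_i,x\rangle\le u_i,\qquad 1\le i\le M, \tag{1}$$

with $a_i\neq0$. To *check* a constraint is to test it at the current point and, if it is violated, to make a *correction*. We use the correction of [Herman 1975]. A point whose distance from the hyperslab (1) is at most half the width of the hyperslab is reflected in the nearer face. A more distant point is projected onto the middle hyperplane.

We compare three controls, following [Herman and Chen 2008; Chen and Herman 2010].

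- **ART3** repeats *sweeps*, each of which checks constraints $1,\dots,M$ in order.
- **ART3+** repeats *rounds*. A round starts with the queue $(1,\dots,M)$ and repeatedly checks the constraint at its head. That constraint is dropped if it was satisfied and moved to the back otherwise. The round ends when the queue is empty.
- **ART3++**, with a parameter $i_0>M$, is the same, except that a round also ends after $i_0+1$ checks.

Each algorithm is stopped after its first sweep or round without a correction. Its *cost* is the number of checks made, denoted by $T$, $T^+$ and $T^{++}$, respectively. Let $\tau$ and $\rho$ be the numbers of sweeps of ART3 and rounds of ART3+ that contain a correction. Every constraint is found satisfied exactly once in each round of ART3+, so

$$T=M(\tau+1),\qquad T^+=(\text{number of corrections})+M(\rho+1). \tag{2}$$

Chen and Herman [2010] proved that the last two controls retain finite convergence when the feasible set is full dimensional, and they measured speedups of about 1.5 on an imaging problem. Finite convergence of related methods under very general controls is treated in [Kolobov et al. 2020]. A bound on the number of reflections in violated half-spaces, valid for every control, is given in [Burdzy and Duarte 2022]. Such theorems do not compare two controls on one problem.

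The case for dropping satisfied constraints is that checking them wastes time. Our question is: **if ART3 and ART3+ make equally many corrections and return the same point, does ART3+ waste fewer checks, at least on average?**

Section 2 introduces a class of problems on which the output and the number of corrections do not depend on the control. Section 3 identifies a round of ART3+ on this class with a construction from the theory of Coxeter groups and proves that $T^+<2T$. Sections 4 and 5 treat monotonicity constraints in their natural order, for which the answer to the question is no.

The average-case answer depends on whether a constant studied in enumerative combinatorics exceeds $3/4$. Let $\mathcal D_n$ be the average number of passes of the stack-sorting map needed to sort a permutation of length $n$, and let $\mathcal D=\lim\mathcal D_n/n$. The limit was shown to exist in [Zhang 2026b]. The successive lower bounds on it are $0.23$ [West 1990], $0.6243$ [Defant 2021] and, by machine computation, $0.7241$ [Zhang 2026b]. The upper bound $0.8729$ is proved in [Defant 2021]. We show, without machine computation, that

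$$\mathcal D\ \ge\ \gamma:=2\ln2+\frac{\pi^2}{12}-\frac{35}{24}=0.75042\ldots \tag{3}$$

## 2. ILLUSTRATIVE EXAMPLES

### 2.1 Chamber Problems

Let $s_i$ be the reflection in the hyperplane $\langle a_i,x\rangle=l_i$, and let

$$C=\{x\mid\langle a_i,x\rangle\ge l_i,\text{ for }1\le i\le M\}.$$

We call (1) a *chamber problem* if the following hold.

1. The $s_i$ generate a discrete group $W$ of isometries, and $C$ is a closed chamber of $W$ with these $M$ distinct hyperplanes as its walls.
2. If $x$ can be reached from $x^0$ by successive reflections in violated walls of $C$, then $|\langle a_i,x\rangle-l_i|\le(u_i-l_i)/2$ for all $i$.

The second condition ensures that every correction is one of the reflections $s_i$. It holds whenever the $u_i$ are large enough, because these corrections never increase the distance to a point of $C$.

### 2.2 The Monotonicity Problem

The *monotonicity problem* has $M=n-1$, a starting point $x^0\in[0,1]^n$, and the constraints

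$$0\le x_{i+1}-x_i\le2,\qquad i=1,\dots,n-1,$$

in this order. It is a chamber problem for the symmetric group. A correction exchanges two adjacent components, and a sweep is a pass of bubble sort.

Either control can be the cheaper one. For $x^0=(3,2,1,4,5,6)/6$ we have $T=15$ and $T^+=13$. For $x^0=(3,4,1,2,5,6)/6$ we have $T=15$ and $T^+=19$.

### 2.3 A Problem Outside the Class

Without some hypothesis, $T^+/T$ is unbounded. Let $\varepsilon=1/m$ for an integer $m\ge2$, and consider on the real line

$$x\le1,\qquad x\ge0,\qquad x\le\varepsilon,\qquad x\ge-3+\varepsilon.$$

Shorten each half-line to an interval of length 20, keeping its endpoint. From $x^0=-8$, ART3 visits $8,\ -8+2\varepsilon,\ 2,\ 0$, and $T=12$. The first round of ART3+ ends at $-2+2\varepsilon$. The second round then alternates between the middle two constraints and makes $2(m-1)$ corrections.

## 3. ROUNDS ON CHAMBER PROBLEMS

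We use the following standard facts [Bourbaki 2002, Chapter V]. The $s_i$ are Coxeter generators of $W$, and every orbit of $W$ meets $C$ exactly once. With $\ell$ denoting word length, the chamber $wC$ lies in the half-space $\langle a_i,x\rangle\le l_i$ if $\ell(s_iw)<\ell(w)$, and in the opposite closed half-space otherwise.

Write $x^0=wz$, where $z\in C$ and $w\in W$ is as short as possible. Then constraint $i$ is violated at $wz$ if, and only if, $\ell(s_iw)<\ell(w)$. Indeed, the only possible exception is that $s_iw$ is shorter than $w$ and $wz$ lies on the wall. But then $s_iwz=wz$, contrary to the choice of $w$.

After a correction, $s_iw$ is a shortest element representing the new point. Thus checking constraint $i$ acts on $w$ by

$$D_i(w)=\text{the shorter of }w\text{ and }s_iw. \tag{4}$$

The first assertion below is a familiar property of such reflection processes; compare [Mozes 1990].

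**THEOREM 3.1.** *On a chamber problem, with the constraints in any order, ART3, ART3+ and ART3++ all return $z$ after exactly $\ell(w)$ corrections. Furthermore, $\rho\le\tau$, and*

$$T^+\le2T-M,\qquad T^{++}\le2T-M.$$

**PROOF.** Each correction lowers the length by one, and every element other than the identity is shortened by some $s_i$. This gives the first assertion.

Let $\preceq$ be the Bruhat order. Its lifting property states that if $v\prec v'$, and $s_i$ shortens $v'$ but not $v$, then $v\preceq s_iv'$ [Björner and Brenti 2005, Proposition 2.2.7]. We always have $D_i(v)\preceq v$. Also, $v\preceq v'$ implies $D_i(v)\preceq D_i(v')$. This is immediate if $D_i(v')=v'$, and otherwise follows by applying the lifting property to $D_i(v)\prec v'$.

Hence the sweep $\Sigma=D_M\circ\dots\circ D_1$ preserves $\preceq$. A round of either ART3+ or ART3++ consists of $\Sigma$ followed by further maps $D_i$. If $w_j$ is the element reached after $j$ rounds, then $w_{j+1}\preceq\Sigma(w_j)$, and so $w_j\preceq\Sigma^j(w)$ by induction. In particular, $w_\tau$ is the identity.

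Both algorithms therefore execute at most $\tau+1$ rounds, each containing at most $M$ checks of satisfied constraints. Since ART3 makes $\ell(w)$ corrections in $\tau$ sweeps, $\ell(w)\le M\tau$. Both costs are thus at most $M\tau+M(\tau+1)=2T-M$. ∎

A round of ART3+ can be described exactly. For $J\subseteq\{1,\dots,M\}$, let $W_J$ be generated by the $s_i$ with $i\in J$. Every $w$ factors uniquely as $w_Jw'$, where $w_J\in W_J$ and $w'$ is the shortest element of $W_Jw$.

Let $c=s_1\cdots s_M$. The *Cambrian projection* $\pi^c_\downarrow$ fixes the identity and is defined recursively by

$$\pi^{s_1\cdots s_M}_\downarrow(w)=\begin{cases}s_1\,\pi_\downarrow^{s_2\cdots s_Ms_1}(s_1w),&\text{if }\ell(s_1w)<\ell(w),\\[2pt] \pi_\downarrow^{s_2\cdots s_M}(w_{\{2,\dots,M\}}),&\text{otherwise.}\end{cases} \tag{5}$$

Its fixed points are the *$c$-sortable* elements [Reading and Speyer 2011, Section 6]. If $W$ is finite and irreducible, with degrees $d_i$ and Coxeter number $h$, their number is $\prod_i(h+d_i)/d_i$ [Reading 2007].

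**THEOREM 3.2.** *On a chamber problem, a round of ART3+ replaces $w$ by $\pi^c_\downarrow(w)^{-1}w$. Hence $\rho\le1$ if, and only if, $w$ is $c$-sortable. For finite irreducible $W$, the number of open chambers from which one round reaches feasibility is $\prod_i(h+d_i)/d_i$, whatever the order of the constraints.*

**PROOF.** Suppose that the queue contains the indices in $J$, and let $c_J$ be the product of their reflections in queue order. We claim that the remaining corrections of the round, multiplied from left to right, give $\pi_\downarrow^{c_J}(w_J)$. This is clear if $J$ is empty. We use induction on $\ell(w_J)+|J|$.

Let $i$ be the head of the queue. Then $(s_iw)_J=s_iw_J$, and $s_i$ shortens $w$ exactly when it shortens $w_J$. If it does, the algorithm applies $s_i$ and rotates the queue, which is the first case of (5). Otherwise it drops $i$. Since $(w_J)_{J\setminus\{i\}}=w_{J\setminus\{i\}}$, this is the second case.

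The claim follows. Corrections act on the left, so their combined effect is multiplication by the inverse of their left-to-right product. ∎

Maps of this form belong, up to left–right conventions, to the Coxeter stack-sorting operators introduced for combinatorial reasons in [Defant 2022].

## 4. MONOTONICITY CONSTRAINTS AND STACK SORTING

From now on we consider the monotonicity problem and regard points as words. Equal entries are never exchanged. We may therefore rank them as increasing from left to right and treat all entries as distinct.

The number $\ell$ of corrections is the number of inversions of $x^0$. By the standard analysis of bubble sort [Knuth 1998, Section 5.2.2], $\tau$ is the maximum, over all entries, of the number of larger entries to the left of that entry. Hence

$$T\le n(n-1), \tag{6}$$

with equality for a strictly decreasing $x^0$.

The *stack-sorting map* $S$ fixes the empty word and satisfies $S(AmB)=S(A)S(B)m$ when $m$ is the largest entry [West 1990]. The next theorem can also be deduced from Theorem 3.2 and the description of $S$ in [Defant 2022], but a direct proof is short.

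**THEOREM 4.1.** *On the monotonicity problem, a round of ART3+ takes $x$ to $S(x)$.*

**PROOF.** Write $x=m_1B_1\cdots m_kB_k$, where the $m_i$ are the left-to-right maxima. The first $M$ checks produce $B_1m_1\cdots B_km_k$ and drop exactly the constraints between consecutive blocks $B_im_i$.

For the rest of the round the blocks evolve independently. The constraint between $B_i$ and $m_i$, if there is one, is satisfied when next checked. The other constraints of that block execute a fresh round on $B_i$. By induction on the length, the result is $S(B_1)m_1\cdots S(B_k)m_k=S(x)$. ∎

We need the following property of $S$ [West 1990, Lemma 4.2.2].

> **(P)** Entries $y'>y$ occur in the order $y',y$ in $S(x)$ if, and only if, they occur in that order in $x$ with an entry larger than $y'$ between them.

Fix an entry $y$, and let $v$ be the word formed by the larger entries to its left. By (P), the entries that pass from the left of $y$ to its right in the next round are the right-to-left maxima of $v$.

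**THEOREM 4.2.** *On the monotonicity problem with $M\ge2$,*

$$\sqrt{2/M}\le T^+/T<2.$$

*As $M\to\infty$, there are starting points for which the ratio tends to $2$, and others for which it is asymptotic to $2/\sqrt M$.*

**PROOF.** The upper bound follows from Theorem 3.1. For the lower bound, choose $y$ with $\tau$ larger entries to its left, and suppose that $k_j$ of them pass it in round $j$. Together with $y$, these entries form a decreasing sequence that, by (P), is reversed in this round. The round thus contains at least $k_j^2/2$ corrections, and

$$T^+\ge M+\sum_{j=1}^{\rho}\left(M+\frac{k_j^2}{2}\right)\ge M+\sqrt{2M}\,\tau\ge\sqrt{2M}\,(\tau+1).$$

Now let $x^0$ consist of $k=\lfloor\sqrt n\rfloor$ ones followed by zeros. Only one entry passes the first zero in each round. Hence $\rho=\tau=k$ and $\ell=k(n-k)$, and (2) gives $T^+/T\to2$.

Finally, reverse the first $k+1$ entries of a strictly increasing word, where $k=\lfloor2\sqrt M\rfloor$. Then $\tau=k$, $\rho=1$ and $\ell=k(k+1)/2$, so $T^+/T\sim2/\sqrt M$. ∎

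## 5. RANDOM STARTING POINTS

### 5.1 Counting Rounds with Towers

Given distinct real numbers $q_1,q_2,\dots$, we build *towers* on the real line by processing the numbers in order.

- If no tower stands to the right of $q_i$, found a tower of height one at $q_i$.
- Otherwise, take the tallest of the towers to the right of $q_i$, choosing the leftmost in case of a tie, and increase its height by one.

Towers are founded exactly at the *records*, the terms that exceed all earlier terms. The tallest of all towers, again choosing the leftmost in a tie, is the *leader*. A point to the left of the leader raises the leader, and a point to its right affects only a tower to its right. Consequently:

> **(L)** The leader never moves left, and every point to its left increases the greatest height by one.

The towers give a cell-by-cell construction of the stack-sorting diagrams of [Zhang 2026a], which are closely related to the ordered set partitions of [Defant 2021]. We prove the form of their description that we need.

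**LEMMA 5.1.** *Let $y$ be an entry of $x^0$. Let $q_1,\dots,q_m$, with $m\ge1$, be the positions of the larger entries to its left, listed in decreasing order of value. The last of these entries passes $y$ in the round whose number is the greatest height of the towers built from $q_1,\dots,q_m$.*

**PROOF.** Let $v^j$ be the word formed by those of the entries that are still to the left of $y$ after $j$ rounds. Write $v^j=B_1r_1\cdots B_kr_k$, where the $r_i$ are its right-to-left maxima. Property (P) gives

$$v^{j+1}=S(B_1)\cdots S(B_k). \tag{7}$$

We define sets $P_0\supseteq P_1\supseteq\cdots$, starting with $P_0=\{q_1,\dots,q_m\}$. The *cell* labeled $b\in P_j$ consists of those entries of $v^j$ for which $b$ is the least element of $P_j$ that is at least their original position.

We claim that $v^j$ is the concatenation of its cells, and that each nonempty cell ends with its maximum. This holds for $j=0$. If it holds for $j$, then the $r_i$ are the maxima of those cells whose maximum exceeds all entries of later cells. Let $P_{j+1}$ be the set of labels of these cells. The new cells are the words $S(B_i)$ in (7), so the claim holds for $j+1$.

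Let $h(b)$ be the largest $j$ with $b\in P_j$. The last entry passes $y$ in round $\max_bh(b)$. It remains to show, by induction on $m$, that the positive values of $h$ are the tower heights.

Compare the words with and without the smallest of the $m$ entries, which has position $q_m$. Use primes for the word without it. By (P), this entry does not affect the relative motion of the others.

If $q_m$ is the rightmost position, the entry passes $y$ in round one and leaves an empty cell. So $h(q_m)=1$ and nothing else changes, as in the first tower rule.

Otherwise, let $e=\max_{b>q_m}h'(b)\ge1$. Before each of the first $e$ rounds, a larger entry lies in the cell of the smallest entry or in a later cell. The smallest entry therefore stays, and $P_j=P'_j$ for $1\le j\le e$.

After round $e$, all primed cells with labels greater than $q_m$ are empty. The smallest entry is then alone in the last nonempty cell, whose label is the least $b>q_m$ with $h'(b)=e$. It passes $y$ in round $e+1$ and leaves that cell empty. Thus $h(b)=e+1$ and nothing else changes, as in the second tower rule. ∎

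Now build towers from independent uniform random points $U_1,U_2,\dots$ of $(0,1)$. Let $L_m$ be the position of the leader after $m$ points. By (L), the limit $X=\lim_mL_m$ exists.

**LEMMA 5.2.** *Suppose that the components of $x^0$ are independent with a common continuous distribution. The problems for all $n$ can be realized on one probability space so that $\liminf_n\rho/n\ge X$ almost surely.*

**PROOF.** Only the ranks of the components matter, and they form a uniform random permutation. Realize it by placing the $i$th largest entry at $U_i$, for $1\le i\le n$, and reading from left to right.

Fix $m$, and let $k$ be the last index not exceeding $n$ for which $U_k>\max(U_1,\dots,U_m)$. Almost surely, $k$ exists for large $n$ and $k/n\to1$. Apply Lemma 5.1 to the entry at $U_k$. The relevant sequence consists of the $U_i<U_k$ with $i<k$, and it begins with $U_1,\dots,U_m$. By (L),

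$$\rho\ge\#\{i\mid m<i<k,\ U_i<L_m\}=(L_m+o(1))\,n.$$

Letting $m\to\infty$ completes the proof. ∎

### 5.2 A Race Between Towers

Defant [2021] obtained his upper bound from a ballot estimate which, in our language, shows that a tower is not overtaken. We estimate in the opposite direction, and we exploit the fact that a point spent on founding a later tower adds nothing to the greatest height.

For $b,p>0$ with $b+p<1$, define

$$K(b,p)=\begin{cases}(1-b)^{-2},&\text{if }p\ge b,\\[2pt] (p/b)(1-p)^{-1-b/p},&\text{if }p<b.\end{cases}$$

**LEMMA 5.3.** *For $0<\eta<1$,*

$$\mathbb P(X>\eta)\ge1-\eta+\iint_{0<b<\eta<b+p<1}K(b,p)\,db\,dp. \tag{8}$$

**PROOF.** Let $m+1$ be the first index for which $U_{m+1}>\eta$. The case $m=0$ has probability $1-\eta$ and gives $X\ge U_1>\eta$.

For $m\ge1$, put $b=\max(U_1,\dots,U_m)$ and $p=U_{m+1}-b$. The joint density of $(m,b,p)$ is $mb^{m-1}$ on the region in (8). Given these values, the relative order of $U_1,\dots,U_m$ is uniform. Its record indicators are independent, with means $1,1/2,\dots,1/m$, so its number $R$ of records satisfies

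$$\mathbb E\,\theta^R=\frac{\theta(\theta+1)\cdots(\theta+m-1)}{m!}. \tag{9}$$

After $m+1$ points, there are $R$ towers in $(0,b]$, of total height $m$. None is taller than $d=m-R+1$. There is also a tower of height one at $b+p$.

A later point in $(0,b)$ raises the greatest height in $(0,b]$ by at most one, and no other point raises it. A later point in $(b,b+p)$ raises the greatest height to the right of $b$ by exactly one, since no tower is ever founded in $(b,b+p)$.

Suppose that the number of later points in $(b,b+p)$ ever exceeds the number in $(0,b)$ by $d$. Then some tower to the right of $b$ is taller than every tower in $(0,b]$, and so $X\ge b+p>\eta$. By the gambler's ruin formula, this happens with probability $\min\{1,(p/b)^d\}$.

For $p\ge b$, summation over $m$ gives $\sum_mmb^{m-1}=K(b,p)$. For $p<b$, put $\theta=b/p$ and use (9) to obtain

$$\sum_{m\ge1}mb^{m-1}\,\mathbb E\,\theta^{R-m-1}
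=\frac1\theta\sum_{j\ge0}\frac{(\theta+1)\cdots(\theta+j)}{j!}\,p^j
=\frac{(1-p)^{-1-\theta}}{\theta}=K(b,p).\qquad∎$$

**LEMMA 5.4.** *With $\gamma$ as in (3), $\mathbb EX\ge\gamma$. Also, $\mathbb P(X>3/4)>1/2$.*

**PROOF.** Integrating (8) over $\eta$ gives

$$\mathbb EX\ge\frac12+\iint_{b,p>0,\ b+p<1}pK(b,p)\,db\,dp.$$

The region $p\ge b$ contributes

$$\int_0^{1/2}\frac{1-2b}{2(1-b)^2}\,db=\ln2-\frac12.$$

For $p<b$, the first three terms of a binomial series with positive terms give

$$(1-p)^{-(b-p)/p}\ge1+(b-p)+\frac{b(b-p)}2.$$

Therefore

$$pK(b,p)\ge\frac{p^2}{(1-p)^2}\left(\frac{1-p}{b}+1+\frac{b-p}{2}\right).$$

Integrating these three terms over $p<b<1-p$ and $0<p<1/2$ yields

$$\begin{aligned}
I_1&=\int_0^{1/2}\frac{p^2}{1-p}\ln\frac{1-p}{p}\,dp=\frac{\pi^2}{12}+\frac14-\frac32\ln2,\\
I_2&=\int_0^{1/2}\frac{p^2(1-2p)}{(1-p)^2}\,dp=4\ln2-\frac{11}4,\\
I_3&=\int_0^{1/2}\frac{p^2(1-2p)^2}{4(1-p)^2}\,dp=\frac{25}{24}-\frac32\ln2.
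\end{aligned}$$

The last two follow by expanding in powers of $1-p$. In the first, the substitution $t=p/(1-p)$ gives

$$I_1=\int_0^1(-\ln t)\left(\frac1{1+t}-\frac2{(1+t)^2}+\frac1{(1+t)^3}\right)dt=\frac{\pi^2}{12}-2\ln2+\left(\frac14+\frac{\ln2}2\right).$$

Hence $\mathbb EX\ge\ln2+I_1+I_2+I_3=\gamma$.

Now take $\eta=3/4$ in (8). The term $1-\eta$ and the region $p\ge b$ together contribute

$$\frac14+\int_0^{3/8}\frac{db}{4(1-b)^2}+\int_{3/8}^{1/2}\frac{1-2b}{(1-b)^2}\,db=2\ln\frac54.$$

On the rest of the region, $K(b,p)\ge(p/b)(1+b+p)\ge7p/(4b)$. The integral of $p/b$ over the part with $b>1/2$ is $\frac7{32}\ln\frac32-\frac1{16}$. The part with $p<b<1/2$ has area $1/64$, and on it $p/b\ge1/2$. Thus

$$\mathbb P(X>3/4)\ge2\ln\frac54+\frac74\left(\frac7{32}\ln\frac32-\frac1{16}+\frac1{128}\right)>0.505.\qquad∎$$

### 5.3 Comparisons of Algorithm Performance

**THEOREM 5.5.** *Consider the monotonicity problem, with the components of $x^0$ drawn independently from a continuous distribution on $[0,1]$. Then*

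$$\liminf_{n\to\infty}\frac{\mathbb E\rho}{n}\ge\gamma,\qquad \liminf_{n\to\infty}\frac{\mathbb ET^+}{n(n-1)}\ge\frac14+\gamma>1.$$

*Thus, for all large $n$, the expected cost of ART3+ exceeds the largest possible cost of ART3. Moreover, for all large $n$, $T^+>n(n-1)\ge T$ with probability greater than $1/2$.*

**PROOF.** The first inequality follows from Lemmas 5.2 and 5.4 and Fatou's lemma. By (2),

$$\frac{T^+}{n(n-1)}=\frac{\ell}{n(n-1)}+\frac{\rho+1}{n}. \tag{10}$$

The first term on the right has mean $1/4$, which gives the second inequality. The comparison with ART3 follows from (6).

Inversions of disjoint pairs of positions are independent, so $\ell$ has variance $O(n^3)$. The first term on the right of (10) therefore tends to $1/4$ in probability. Lemmas 5.2 and 5.4 now give

$$\liminf_{n\to\infty}\mathbb P\big(T^+>n(n-1)\big)\ge\mathbb P(X>3/4)>1/2.\qquad∎$$

By Theorem 4.1, $\mathbb E\rho=\mathcal D_n$, so (3) is proved. Together with the results quoted in Section 1, this shows that $\mathbb ET^+/(n(n-1))$ converges to $1/4+\mathcal D$, a number between $1.0004$ and $1.1229$.

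For quantized data the loss is larger, and it can be found exactly.

**THEOREM 5.6.** *Fix $k\ge2$ distinct values in $[0,1]$, and draw the components of $x^0$ independently and uniformly from them. On the monotonicity problem, $T^+/T\to5/4$ in probability as $n\to\infty$.*

**PROOF.** Put $\alpha=1-1/k$. All limits below are in probability. A given pair of positions is inverted with probability $\alpha/2$, so the same variance bound gives $\ell/n^2\to\alpha/4$.

Let $y$ be the last occurrence of the smallest value, and let $y'$ be the last occurrence of the largest value before $y$. Both lie within $o(n)$ positions of the right end. Under our ranking of ties, $y'$ founds the first tower in Lemma 5.1 applied to $y$.

There are $\alpha n+o(n)$ entries larger than $y$ to the left of $y'$. By (L), each of them increases the greatest height, so $\rho\ge\alpha n+o(n)$. On the other hand, $\rho\le\tau$, and $\tau$ is at most the number of entries that exceed the smallest value. Hence $\rho/n$ and $\tau/n$ both tend to $\alpha$. By (2), $T/n^2\to\alpha$ and $T^+/n^2\to5\alpha/4$. ∎

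## 6. CONCLUSIONS

On chamber problems, the control affects neither the output nor the number of corrections, so the effect of skipping satisfied constraints can be measured in isolation. There a round of ART3+ computes a Cambrian projection, and neither ART3+ nor ART3++ can double the cost of ART3.

On the monotonicity problem, the effect of using ART3+ ranges from a speedup of order $\sqrt M$ to a slowdown approaching two. For large $n$ and independent starting components with a common continuous distribution, ART3+ makes more checks than ART3, both on average and for a majority of inputs. For components uniform on a fixed set of two or more values, it makes asymptotically 25% more.

These conclusions are compatible with the speedups measured in [Chen and Herman 2010], which concern different constraints and a different ordering. Our average-case theorems cover only ART3+ with the natural order. We have not determined the average cost for other orders or for ART3++, nor the exact value of $\mathcal D$.
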